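# Optimal Bias Reduction from Sample Moments in Estimation of Smooth Additive Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathbf x_j=\boldsymbol\theta+\boldsymbol\varepsilon_j$, $j=1,\dots,n$, where the noise law is unknown and has $p\ge2$ bounded moments. We study the estimation of a smooth additive function $f(\boldsymbol\theta)=\sum_{i=1}^df_i(\theta_i)$ when only the first $k$ sample moments of each coordinate are retained. For bounded means and polynomially growing dimension, we determine the minimax rate for every $k$, every $p$ and every smoothness $s>1$. However smooth $f$ is, a worst-case bias of order $dn^{-\beta}$ remains, where $\beta=k-(k+1-p)_+/\min(p,r)$ and $r$ is the largest odd integer not exceeding $k$. Under finite variance, the sample variance therefore gives no improvement in rate over the plug-in estimator. The third sample moment lowers the bias from $d/n$ to $d/n^2$, even though its population counterpart need not exist. A closed-form estimator attains this improvement.

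**Keywords:** bias reduction, summary statistics, additive function, heavy tails, minimax rate

## 1. Introduction

Consider the measurements and the target

$$
\mathbf x_j=\boldsymbol\theta+\boldsymbol\varepsilon_j\in\mathbb R^d,\quad j=1,\dots,n,\qquad f(\boldsymbol\theta)=\sum_{i=1}^df_i(\theta_i).\tag{1.1}
$$

The $f_i$ are known and have smoothness $s$. The $\boldsymbol\varepsilon_j$ are i.i.d. and centered, with an unknown law. Zhou, Li and Zhang (2023) introduced an estimator for this problem that needs only finite variance. After Fourier inversion it reads

$$
\sum_{i=1}^d\Big\{f_i^R(\bar x_i)-\frac{m_{2,i}}{2n}(f_i^R)''(\bar x_i)\Big\},\tag{1.2}
$$

where $f_i^R$ is a frequency truncation of $f_i$ and $m_{2,i}$ is a sample variance.

This estimator uses only a mean and a variance from each coordinate, so it applies when the raw data are not released, as in meta-analysis. On the other hand, its bias bound $dn^{-(s\wedge2)/2}$ stops improving at $s=2$. Its authors attribute this to the absence of higher moments of the noise. We ask whether the two features are connected:

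> How far can the bias be reduced using $k$ *sample* moments, when the noise has $p$ *population* moments?

**Related works:** Classical Taylor corrections give bias of any polynomial order when enough population moments exist (Withers, 1987). The closest work is Zhou, Li and Zhang (2021), whose expansion of order $k$ is a function of $k$ sample moments. Their Theorem 3.1 bounds its bias by $n^{-s/2}$ per coordinate for $k<s\le k+1$, assuming $s$ population moments. Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026) expand around an independent pilot estimate, which requires splitting the raw sample. Jochmans and Weidner (2019) correct estimates of the distribution of the $\theta_i$ using noisy estimates and their variances, under further assumptions on the noise.

With full data, polynomial approximation gains a logarithmic factor. See Cai and Low (2011) and Collier and Comminges (2019) for Gaussian noise, and Liu (2027) for the distribution of means under finite variance. We know of no earlier minimax theory for the loss caused by retaining only sample moments in (1.1).

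**Major contributions:** Let $r$ be the largest odd integer not exceeding $k$, and set

$$
\beta=k-\frac{(k+1-p)_+}{p\wedge r},\qquad
b_n=n^{-\beta}+\begin{cases}(n\log n)^{-s/2},&k\ge2\text{ and }p>2,\\ n^{-s/2},&\text{otherwise.}\end{cases}\tag{1.3}
$$

We prove that the minimax absolute error from $k$ sample moments is of order $\sqrt{d/n}+db_n$. Some values of $\beta$ are:

| | $p=2$ | $p=3$ | $p=4$ | $p\ge6$ |
|---|---|---|---|---|
| $k=1$ | $1$ | $1$ | $1$ | $1$ |
| $k=2$ | $1$ | $2$ | $2$ | $2$ |
| $k=3$ | $2$ | $8/3$ | $3$ | $3$ |
| $k=4$ | $5/2$ | $10/3$ | $11/3$ | $4$ |
| $k=5$ | $3$ | $4$ | $9/2$ | $5$ |

The entry $k=p=2$ shows that the bias bound for (1.2) is optimal for the summaries it uses. The rest of the first column shows that its saturation can be removed without any further moment assumption. The exponent $\beta$ exceeds the exponent $\{p\wedge(k+1)\}/2$ available from Zhou, Li and Zhang (2021, 2023) whenever $k\ge2$ and $(k,p)\ne(2,2)$.

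**Roadmap:** Section 2 fixes the setting and Section 3 constructs the estimators. Section 4 bounds their bias, Section 5 proves asymptotic normality, and Section 6 gives matching lower bounds. Three lemmas are proved in Section 8.

## 2. Preliminaries

**Notation:** We fix $k\ge1$, $p\ge2$ and $s>1$. Unless stated otherwise, constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on these parameters, and $n$ is sufficiently large. The imaginary unit is $\mathrm i$. The norm of a signed measure is its total variation.

When discussing one coordinate, we write $x=(x_1,\dots,x_n)$ for its sample, $\theta$ for its mean and $\epsilon=x-\theta$. A superscript $(i)$ identifies the coordinate when needed. Put

$$
S_k(x)=\Big(\sum_jx_j^l\Big)_{l=1}^k,\qquad
U_l(x)=\binom nl^{-1}\sum_{j_1<\dots<j_l}x_{j_1}\cdots x_{j_l},\qquad U_0=1.
$$

Then $\mathbb EU_l(x)=\theta^l$. A *$k$-moment estimator* is a measurable function of $\mathbf S=(S_k(x^{(i)}))_{i\le d}$.

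### 2.1. Assumptions on the model

**Assumption 1** *$\boldsymbol\theta\in[-1,1]^d$, and each coordinate of $\boldsymbol\varepsilon_1$ has mean zero and $p$-th absolute moment at most $1$.*

**Assumption 2** *The covariance matrix $\boldsymbol\Sigma$ of $\boldsymbol\varepsilon_1$ has operator norm at most $1$.*

Coordinates may be dependent and may have different noise laws. The bias bounds do not use Assumption 2.

### 2.2. The function class

We use the smoothness class of Zhou, Li and Zhang (2023). With $\mathcal F$ denoting the Fourier transform, let

$$
\|\psi\|_s=\frac1{\sqrt{2\pi}}\int|\mathcal F\psi(\zeta)|(1\vee|\zeta|^s)\,d\zeta .
$$

We write $f\in\mathcal F_d^s(M)$ if every $f_i$ is real and $\|f_i\|_s\le M$. Let $\psi^R$ be the part of $\psi$ with frequencies $|\zeta|\le R$, where $R\ge1$. If $\|\psi\|_s\le M$, then

$$
\|(\psi^R)^{(l)}\|_\infty\le MR^{(l-s)_+}\quad(l\ge0),\qquad
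\|(\psi-\psi^R)^{(l)}\|_\infty\le MR^{l-s}\quad(l=0,1).\tag{2.1}
$$

## 3. Construction of the estimators

**Three moments.** Up to replacing $n$ by $n-1$, a summand of (1.2) is

$$
\psi(t)+\psi'(t)U_1(x-t)+\tfrac12\psi''(t)U_2(x-t)\tag{3.1}
$$

evaluated at $t=\bar x$, the root of $U_1(x-t)=0$. We keep this expression and change the center.

The cubic $t\mapsto U_3(x-t)$ is proportional to the $(n-3)$-th derivative of $\prod_j(x_j-t)$, so its roots are real. Define $\mathcal C\psi$ as (3.1) evaluated at the *middle root*.

To compute it, let $m_l=n^{-1}\sum_j(x_j-\bar x)^l$, $a=\sqrt{m_2/(n-1)}$ and $h=\bar x-t$. The cubic equals $h^3-3a^2h+2m_3/\{(n-1)(n-2)\}$. Hence

$$
\begin{aligned}
h&=2a\sin\Big(\frac13\arcsin\frac{m_3}{(n-1)(n-2)a^3}\Big),\\
\mathcal C\psi&=\psi(\bar x-h)+h\psi'(\bar x-h)+\frac{h^2-a^2}2\psi''(\bar x-h),
\end{aligned}\tag{3.2}
$$

with $h=0$ if $a=0$.

**Remark 1** *Suppose that one observation equals $\theta+ny$ and all the others equal $\theta$. The mean and variance reveal $\theta+y$ and $|y|$, which leaves two candidates for $\theta$. The third moment supplies the missing sign. Indeed, (3.2) gives $h=y$ and $\mathcal C\psi=\psi(\theta)+\psi'(\theta)y$. The outlier enters linearly, so its contribution averages out.*

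**General $k$ and $p$.** For $k=1$ take $\hat f_1=f(\bar{\mathbf x})$. Now let $k\ge2$. For the upper bounds we may assume $p\le k+1$, because replacing a larger $p$ by $k+1$ leaves $b_n$ unchanged. Put

$$
\Pi_t(x)=\prod_{j=1}^n(1+\mathrm itx_j).
$$

This product goes back to McLeish (1974) and is the comparison device in the proofs of Zhou, Li and Zhang (2023). If $G\sim\mathrm{Gamma}(n+1,1)$, then $\mathbb EG^{-l}=(n-l)!/n!$ for $0\le l\le n$. Thus

$$
\mathbb E_G\Pi_{\zeta/G}(x)=\sum_{l=0}^n\frac{(\mathrm i\zeta)^l}{l!}U_l(x),\tag{3.3}
$$

which is nearly unbiased for $e^{\mathrm i\zeta\theta}$. We replace $\Pi_t(x)$ by a surrogate $\hat\Pi_\omega(t)$ that depends only on $S_k(x)$, where $\omega\ge1$ is a tuning parameter.

If $k=2$, set $q=2$ and $C_0=1$. If $k\ge3$, set $q=p\wedge r$ and take $C_0$ from Lemma 5 below. In both cases $2\le q\le p\le2q$. Define

$$
w(v)=\prod_j(1+C_0|v_j|^q),\qquad C_1=2^p(1+C_0)+1,
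$$

and call $v\in\mathbb R^n$ *tame* if $\sum_j|v_j|^q\le C_1\omega$.

For $k=2$, let

$$
\hat\Pi_\omega(t)=\exp\Big(\mathrm it\sum_jx_j+\frac{t^2}2\sum_jx_j^2\Big)\mathbf 1\{tx\text{ is tame}\}.
$$

For $k\ge3$, put $\lambda=(n/\omega)^{1/q}$ and

$$
W(v)=\begin{cases}1\wedge\sum_j|v_j|^p,&v\text{ tame},\\ w(v),&\text{otherwise.}\end{cases}
$$

Choose $x'$ to minimize $W(x'/\lambda)$ subject to $S_k(x')=S_k(x)$, and set $\hat\Pi_\omega(t)=\Pi_t(x')$. Thus $x'$ is the least outlying sample consistent with the summaries, in the spirit of optimal recovery (Micchelli and Rivlin, 1977). The constraint sets are compact and $W$ is lower semicontinuous, so $x'$ can be chosen as a Borel function of $S_k(x)$ (Brown and Purves, 1973).

Finally, let $R=\sqrt n$ if $p=2$, and $R=\sqrt{c_*n\log n}$ with a small constant $c_*$ if $p>2$. Let $\omega(\zeta)=4$ for $|\zeta|\le\sqrt n$ and $\omega(\zeta)=4R^2/n$ otherwise. The estimator is

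$$
\hat f_k=\sum_{i=1}^d\operatorname{Re}\frac1{\sqrt{2\pi}}\int_{|\zeta|\le R}\mathcal Ff_i(\zeta)\,
\mathbb E_G\Big[\hat\Pi^{(i)}_{\omega(\zeta)}(\zeta/G)\mathbf 1\{G\ge n/2\}\Big]d\zeta.\tag{3.4}
$$

## 4. Bias reduction

We show that each estimator is close in $L^1$ to an exactly unbiased expansion around the unknown mean.

**Theorem 2** *Let $n\ge3$, and let $x_1,\dots,x_n$ be i.i.d. with mean $\theta\in\mathbb R$ and variance $\sigma^2$. For every $\psi\in C^4(\mathbb R)$ with bounded fourth derivative,*

$$
|\mathbb E\,\mathcal C\psi-\psi(\theta)|\le
\mathbb E\Big|\mathcal C\psi-\sum_{l=0}^3\frac{\psi^{(l)}(\theta)}{l!}U_l(\epsilon)\Big|
\le\frac{9\sigma^4\|\psi^{(4)}\|_\infty}{4n(n-1)}.
$$

**Theorem 3** *Under Assumption 1, for every $d$ and every $f\in\mathcal F^s_d(M)$,*

$$
|\mathbb E\hat f_k-f(\boldsymbol\theta)|\lesssim Mdb_n .
$$

*For $k\ge2$, moreover, $\mathbb E|\hat f_k-f^\circ|\lesssim Mdb_n$, where*

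$$
f^\circ=f(\boldsymbol\theta)+\sum_{l=1}^n\sum_{i=1}^d\frac{(f_i^R)^{(l)}(\theta_i)}{l!}U_l(\epsilon^{(i)}).\tag{4.1}
$$

**Remark 4** *For $\sigma\le1$ and $R=\sqrt n$, Theorem 2 and (2.1) show that $\sum_i\mathcal Cf_i^R$ has bias $O(Mdn^{-(s\wedge4)/2})$, uniformly over $\boldsymbol\theta\in\mathbb R^d$. This improves the bound $O(Mdn^{-(s\wedge2)/2})$ for (1.2) under the same assumptions. It equals the rate $Mdb_n$ for $(k,p)=(3,2)$.*

**Proof of Theorem 2.** Let $H(u)=\sum_{l=0}^3\psi^{(l)}(u)U_l(x-u)/l!$. Since $\partial_uU_l(x-u)=-lU_{l-1}(x-u)$, the derivative telescopes:

$$
H'(u)=\psi^{(4)}(u)U_3(x-u)/6.
$$

Write the roots of the cubic as $\theta+\eta_1\le\theta+\eta_2\le\theta+\eta_3$. Then $\mathcal C\psi=H(\theta+\eta_2)$, and we must compare this with $H(\theta)$. If $\eta_2\ge0$,

$$
\int_0^{\eta_2}\prod_{j=1}^3|\eta_j-u|\,du\le\frac12(|\eta_1|+\eta_2)\eta_2^2\eta_3\le\frac34\sum_{j<j'}\eta_j^2\eta_{j'}^2 .
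$$

By reflection, the last expression also bounds the integral over $[\eta_2,0]$ if $\eta_2<0$.

The elementary symmetric polynomials of $(\eta_1,\eta_2,\eta_3)$ are $3U_1(\epsilon)$, $3U_2(\epsilon)$ and $U_3(\epsilon)$. Hence

$$
\mathbb E\sum_{j<j'}\eta_j^2\eta_{j'}^2=\mathbb E\{9U_2(\epsilon)^2-6U_1(\epsilon)U_3(\epsilon)\}=\frac{18\sigma^4}{n(n-1)}.
$$

Multiplying by $\|\psi^{(4)}\|_\infty/8$ finishes the proof. ∎

**Proof of Theorem 3.** For $k=1$, the inequality $|e^{\mathrm iy}-1-\mathrm iy|\le2|y|^{s\wedge2}$ gives

$$
\mathbb E|f(\bar{\mathbf x})-f(\boldsymbol\theta)-\langle\nabla f(\boldsymbol\theta),\bar{\boldsymbol\varepsilon}\rangle|\le2Mdn^{-(s\wedge2)/2},\tag{4.2}
$$

which suffices. For $k\ge2$ we need two lemmas. The first is deterministic and is the main step.

**Lemma 5** *Let $k\ge3$ and $2\le q\le r$. There are constants $C_0\ge1$ and $C$, depending only on $k$ and $q$, with the following property. Suppose that $0<\tau\le1$ and that $\tau^2u^2\le\omega/n+|u|^q$ for all real $u$. If $v,v'\in\mathbb R^n$ satisfy $S_k(v)=S_k(v')$, then*

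$$
|\Pi_\tau(v)-\Pi_\tau(v')|\le Ce^\omega\tau^{k+1}\max\{w(v),w(v')\}.
$$

The weight $w$ grows only like the $q$-th power of each entry. A direct Taylor bound would involve $(k+1)$-th powers, which need not be integrable.

**Lemma 6** *Let $y_1,\dots,y_n$ be i.i.d. with $n\mathbb E|y_1|^q\le2^p\omega$, where $q\le p\le2q$ and $\omega\ge1$. Then*

$$
\mathbb E[w(y)\mathbf 1\{y\text{ is not tame}\}]\le e^{C\omega}\,n\mathbb E|y_1|^p .
$$

*Step 1: the surrogate.* Put $\gamma=p$ if $k=2$ and $\gamma=k+1$ if $k\ge3$. We claim that, for $1\le\omega\le n$ and $|t|\le\sqrt{\omega/n}$,

$$
\mathbb E|\hat\Pi_\omega(t)-\Pi_t(x)|\le e^{C\omega}|nt|^\gamma n^{-\beta}.\tag{4.3}
$$

By conjugation we may take $t>0$. We use $\mathbb E|x_1|^p\le2^p$ and two elementary bounds, valid for complex $a,b$ and real $y$:

$$
|e^a-e^b|\le|a-b|\,(|e^a|\vee|e^b|),\qquad
\Big|\log(1+\mathrm iy)+\sum_{l=1}^k\frac{(-\mathrm iy)^l}l\Big|\le|y|^{k+1}.\tag{4.4}
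$$

Let $k=2$ and $y=tx$. If $y$ is tame, (4.4) bounds the error by $e^{C_1\omega/2}\sum|y_j|^3\le e^{C\omega}\sum|y_j|^p$. Otherwise the error is $|\Pi_t(x)|\le w(y)$. By Lemma 6, the expected error is at most $e^{C\omega}nt^p$. This is (4.3), since $\beta=p-1$.

Let $k\ge3$, and put $v=x/\lambda$, $v'=x'/\lambda$ and $\tau=t\lambda$. Then $\tau\le1$ and

$$
\tau^2u^2\le(\omega/n)(1+|\lambda u|^q)=\omega/n+|u|^q .
$$

Every tame vector $y$ therefore satisfies

$$
|\Pi_\tau(y)|\le e^{C\omega},\qquad w(y)\le e^{C\omega},\qquad \sum_j|y_j|^{k+1}\le e^{C\omega}W(y).
$$

If $v$ and $v'$ are both tame, apply (4.4), in which the terms of degree at most $k$ cancel. Otherwise $W(v)\vee W(v')\ge1$, so $w(v)\vee w(v')\le e^{C\omega}\{W(v)\vee W(v')\}$, and we apply Lemma 5. Since $W(v')\le W(v)$, both cases give

$$
|\Pi_\tau(v')-\Pi_\tau(v)|\le e^{C\omega}\tau^{k+1}W(v).
$$

Lemma 6 gives $\mathbb EW(v)\le e^{C\omega}n\lambda^{-p}$. As $\lambda\le n^{1/q}$, the expected error is at most $e^{C\omega}t^{k+1}n^{1+(k+1-p)/q}$, which is (4.3).

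*Step 2: one frequency.* Let $|\zeta|\le R$. The part of (3.3) with $G<n/2$ has $L^1$ norm at most

$$
\frac1{n!}\int_0^{n/2}(g+2R)^ne^{-g}dg\le e^{2R}\,\mathbb P(G\le n/2+2R)\le e^{-cn}.
$$

Expanding $x=\theta+\epsilon$ turns (3.3) into

$$
\sum_{l=0}^n\frac{(\mathrm i\zeta)^l}{l!}U_l(\epsilon)\sum_{j=0}^{n-l}\frac{(\mathrm i\zeta\theta)^j}{j!}.
$$

Since $|\theta|\le1$ and $\mathbb E|U_l(\epsilon)|\le1$, replacing the inner sums by $e^{\mathrm i\zeta\theta}$ costs at most $\sum_{j>n}(2R)^j/j!\le e^{-n}$ in $L^1$. When $G\ge n/2$, the bound (4.3) applies with $t=\zeta/G$ and $\omega=\omega(\zeta)$. Hence the expectation over $G$ in (3.4) is within

$$
e^{C\omega(\zeta)}|\zeta|^\gamma n^{-\beta}+Ce^{-cn}
$$

in $L^1$ of $e^{\mathrm i\zeta\theta}\sum_{l=0}^n(\mathrm i\zeta)^lU_l(\epsilon)/l!$.

*Step 3: integration.* Put $\delta=\beta-\gamma/2$. By (1.3), $\delta=0$ if $p=2$ and $\delta>0$ if $p>2$. The frequencies $|\zeta|\le\sqrt n$ contribute at most $CM(n^{-\beta}+n^{-s/2-\delta})$ per coordinate. If $p>2$, the remaining frequencies contribute at most

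$$
CMn^{Cc_*}(\log n)^{\gamma/2}n^{-s/2-\delta},
$$

which is $O(Mb_n)$ for small $c_*$. Replacing $f_i^R(\theta_i)$ by $f_i(\theta_i)$ costs $MR^{-s}\lesssim Mb_n$. Sum over $i$ and note that $\mathbb Ef^\circ=f(\boldsymbol\theta)$. ∎

## 5. Asymptotic normality

The correction leaves the first-order fluctuation of the plug-in estimator unchanged.

**Theorem 7** *Under Assumptions 1–2, for every $f\in\mathcal F_d^s(M)$,*

$$
\mathbb E\big|\hat f_k-f(\boldsymbol\theta)-\langle\nabla f(\boldsymbol\theta),\bar{\boldsymbol\varepsilon}\rangle\big|\lesssim M\big(db_n+n^{-c}\sqrt{d/n}\big).\tag{5.1}
$$

*Suppose also that $dnb_n^2\to0$, that $\sigma_f^2:=\nabla f(\boldsymbol\theta)^T\boldsymbol\Sigma\nabla f(\boldsymbol\theta)\gtrsim M^2d$, and that the variables $\langle\nabla f(\boldsymbol\theta),\boldsymbol\varepsilon_j\rangle$ satisfy Lindeberg's condition. Then*

$$
\sqrt n\,\{\hat f_k-f(\boldsymbol\theta)\}/\sigma_f\Rightarrow\mathcal N(0,1).
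$$

**Remark 8** *For $d=n^\alpha$, the condition $dnb_n^2\to0$ holds whenever $\alpha<(s\wedge2\beta)-1$. The same proof covers the closed-form estimator of Remark 4, with (4.1) stopped at $l=3$. Under finite variance and $s\ge4$, that estimator extends the range $d=o(n)$ to $d=o(n^3)$.*

**Proof of Theorem 7.** For $k=1$ use (4.2). Otherwise, by Theorem 3, it suffices to study $f^\circ$. Its terms with different $l$ are orthogonal, and

$$
\mathbb E\,U_l(\epsilon^{(i)})U_l(\epsilon^{(i')})=\binom nl^{-1}\Sigma_{ii'}^{\,l}.
$$

The matrix $(\Sigma_{ii'}^{\,l})$ is a principal submatrix of $\boldsymbol\Sigma^{\otimes l}$, so its operator norm is at most $1$. By (2.1) and $l!\binom nl\ge(n/e)^l$, the terms with $l\ge2$ have total variance at most

$$
dM^2R^{-2(s\wedge2)}\sum_{l\ge2}\frac{(eR^2/n)^l}{l!}\lesssim dM^2n^{-1-2c},
$$

provided $c_*$ is small. The term $l=1$ differs from $\langle\nabla f(\boldsymbol\theta),\bar{\boldsymbol\varepsilon}\rangle$ by at most $MR^{1-s}\sqrt{d/n}$ in $L^2$. This proves (5.1). The limit follows from the Lindeberg central limit theorem and Slutsky's lemma. ∎

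## 6. Minimax optimality

**Theorem 9** *Fix $\alpha>0$, and let $1\le d\le n^\alpha$. Then*

$$
\sup_{f\in\mathcal F_d^s(M)}\ \inf_{\hat f}\ \sup\ \mathbb E|\hat f-f(\boldsymbol\theta)|\asymp M\big(\sqrt{d/n}+db_n\big).\tag{6.1}
$$

*The infimum is over $k$-moment estimators, and the inner supremum is over models satisfying Assumptions 1–2.*

*Moreover, for each fixed $a>0$ there is an $f\in\mathcal F_d^s(M)$ for which every $k$-moment estimator with $|\hat f|\le M(n+\|\mathbf S\|)^a$ has worst-case bias $\gtrsim Mdb_n$.*

*Both lower bounds hold with independent coordinates. Their constants may also depend on $\alpha$ and $a$.*

**Remark 10** *For $d=n^\alpha$, the rate $\sqrt{d/n}$ is attainable if and only if $\alpha\le(s\wedge2\beta)-1$. When $k=p=2$, this is the closure of the region $\alpha<1$, $s>1+\alpha$ treated by Zhou, Li and Zhang (2023), who asked whether the latter condition is essential. Up to the boundary, both conditions are necessary for any estimator based on means and variances to attain this rate. The estimator (1.2) also satisfies the growth condition in the theorem.*

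*The term $dn^{-\beta}$ already arises for $f(\boldsymbol\theta)=\sum_i\theta_i^{k+1}$, which has an exactly unbiased estimator from the full data. That term is therefore caused entirely by the summaries.*

**Proof of Theorem 9.** The upper bound follows from (5.1). For the lower bounds take $M=1$. The term $\sqrt{d/n}$ follows from the two-point method, with Gaussian noise of small fixed variance, $f_i$ linear on $[-1,1]$, and $\boldsymbol\theta=\pm(nd)^{-1/2}(1,\dots,1)$.

Let $\mathcal P$ consist of the laws $P$ on $\mathbb R$ that satisfy Assumption 1 and are either Gaussian or supported in $[-n,n]$. Write $\theta_P$ for the mean of $P$. Call a rate $b\ge n^{-C}$ *hidden* if, for every fixed $A$, there are a signed measure $\pi$ on $\mathcal P$ and a function $\psi$ such that

$$
\|\pi\|\lesssim1,\quad\|\psi\|_s\lesssim1,\quad
\Big|\int\psi(\theta_P)\,d\pi\Big|\gtrsim b,\quad
\Big\|\int P^n\circ S_k^{-1}\,d\pi\Big\|\lesssim n^{-A}.\tag{6.2}
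$$

The constants here may depend on $A$.

*Step 1: a hidden rate gives both lower bounds.* We use two fuzzy hypotheses (Tsybakov, 2009). Rescale so that $\|\pi\|\le1$ and $\|\psi\|_s\le1$. Complete the positive and negative parts of $\pi$ to probability measures $\pi_1$ and $\pi_0$ by adding mass at the law $\delta_0$. The added masses differ by $O(n^{-A})$. Draw the $d$ coordinate laws independently from $\pi_0$ or from $\pi_1$, and set $f_i=\psi$. The two laws of $\mathbf S$ are then within $O(dn^{-A})$ of each other.

Since $f(\bar{\mathbf x})$ is a function of $\mathbf S$, estimating $f(\boldsymbol\theta)$ is equivalent to estimating

$$
Z=\sum_i\{\psi(\theta_i)-\psi(\bar x_i)\}.
$$

Under either prior, the summands are independent and have second moment at most $1/n$. Thus $\mathbb E|Z-\mathbb EZ|\le\sqrt{d/n}$. For large $A$, (6.2) shows that the two means of $Z$ differ by at least $cdb$. The two Bayes risks of any $k$-moment estimator therefore sum to at least

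$$
cdb\{1-O(dn^{-A})\}-2\sqrt{d/n}.
$$

Combined with the two-point bound, this gives risk $\gtrsim db$.

Under the growth condition, $\mathbb E\hat f^2\le n^C$ under both priors, with $C$ independent of $A$. By Cauchy–Schwarz, the two means of $\hat f$ differ by $o(db)$ for large $A$. The two means of $f(\boldsymbol\theta)$ differ by at least $cdb$, which gives the bias bound.

It remains to show that both terms of $b_n$ are hidden.

*Step 2: swaps.* We identify samples that differ by a permutation. A *$\Delta$-swap* is a signed measure $\mathrm{Law}(x)-\mathrm{Law}(x')$, where $x,x'\in[-n,n]^n$ almost surely satisfy

$$
S_k(x)=S_k(x'),\qquad\sum_jx_j^{k+1}-\sum_j(x'_j)^{k+1}=\Delta .
$$

Such moves resemble those of Diaconis and Sturmfels (1998). Newton's identities give

$$
U_{k+1}(x)-U_{k+1}(x')=\frac{(-1)^k\Delta}{(k+1)\binom n{k+1}}.
$$

Fix $g\in C_c^\infty(\mathbb R)$ with $g(u)=u^{k+1}$ on $[-1,1]$, so that $g(\theta_P)=\int U_{k+1}\,dP^n$. Suppose that for every $A$ there is a $\pi$ on laws in $\mathcal P$ supported in $[-n,n]$, with $\|\pi\|\lesssim1$, such that $\int P^nd\pi$ is within $O(n^{-A})$ of $\eta$ times a $\Delta$-swap. Since $|U_{k+1}|\le n^{k+1}$ on $[-n,n]^n$, the choice $\psi=g$ shows that

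$$
\eta|\Delta|\,n^{-k-1}\ \text{ is hidden.}\tag{6.3}
$$

Two of our constructions use the following lemma.

**Lemma 11** *Fix $J$. Let $\nu\in\mathbb Z^J$ satisfy $\sum_j\nu_j=0$ and $\sum_j|\nu_j|\le n/J$. There are random vectors $N$ and $N'$, each distributed as a mixture of multinomials with $n$ trials, such that $\mathbb P(N'\ne N+\nu)\le Je^{-c_Jn}$.*

*Step 3: the term $n^{-\beta}$.*

(a) *Light tails, $p\ge k+1$.* Apply Lemma 11 to samples on the nodes $j/(k+1)$, $0\le j\le k+1$, with

$$
\nu_j=(-1)^j\binom{k+1}j\lfloor cn\rfloor
$$

and small $c$. This shift preserves $S_k$ and has $|\Delta|\asymp n$. Take $\pi$ to be the difference of the two mixing measures. By (6.3), $n^{-k}$ is hidden.

(b) *Several moderate outliers, $p\le r$.* The construction works for every $p\ge2$. Let $u,u'\in[-1,1]^{k+1}$ list the points at which the Chebyshev polynomial of degree $k+1$ equals $1/2$ and $-1/2$, respectively. Their power sums agree up to order $k$ and differ at order $k+1$. Put $z=cn^{1/p}(u,u')$ and

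$$
Q_t=\delta_0+\frac1n\sum_{j=1}^{2k+2}t_j\delta_{z_j},\qquad P_t=Q_t/\|Q_t\|,\qquad t\in[0,1]^{2k+2}.
$$

For small $c$, we have $P_t\in\mathcal P$ and $|\theta_{P_t}|\le n^{1/p-1}$. Let $\phi$ be a smooth probability density with compact support in the open cube, and put

$$
\mathcal D=\partial_1\cdots\partial_{k+1}-\partial_{k+2}\cdots\partial_{2k+2}.
$$

Give $P_t$ the signed weight $(-1)^{k+1}\|Q_t\|^n\mathcal D\phi(t)\,dt$. Then $\|\pi\|\lesssim1$, because $\|Q_t\|^n\le e^{2k+2}$. Integration by parts gives

$$
\int P^nd\pi=\frac{n!}{(n-k-1)!\,n^{k+1}}\int\big(\delta_{cn^{1/p}u}-\delta_{cn^{1/p}u'}\big)\otimes Q_t^{\,n-k-1}\,\phi(t)\,dt .
$$

This is a multiple $\eta\asymp1$ of a swap with $|\Delta|\asymp n^{(k+1)/p}$. Hence $n^{-(k+1)(1-1/p)}$ is hidden. This rate equals $n^{-\beta}$ when $p\le r$.

(c) *One large outlier, $r<p<k+1$.* Put $H=\lfloor cn^{1/r}\rfloor$. Let $H'=-H$ if $k$ is even and $H'=0$ if $k$ is odd. The Lagrange polynomials for the nodes $0,\dots,k$ are

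$$
L_j(u)=(-1)^{k-j}\binom uj\binom{u-j-1}{k-j},
$$

so the numbers $\nu_j=L_j(H)-L_j(H')$ are integers. They sum to zero and satisfy

$$
\sum_j\nu_jj^l=H^l-(H')^l\quad(1\le l\le k),\qquad|\nu_j|\lesssim H^r .
$$

The last bound is where parity enters: for even $k$, the terms of degree $k$ cancel.

For small $c$, apply Lemma 11 with $n-1$ trials on these nodes. Append $H$ to the sample with counts $N$, and append $H'$ to the sample with counts $N'$. Multiply all values by a small constant $c'$. Up to an exponentially small error, this gives a swap with $|\Delta|\asymp H^{k+1}$.

We must still express each appended point through i.i.d. laws. Put $\eta=n^{1-p/r}$. For a law $P$ on the rescaled nodes and $z\in\{c'H,c'H'\}$, let

$$
F(t)=(P+t\eta\delta_z/n)^n,\qquad0\le t\le1.
$$

Since $\eta H^p/n\le1$, each $F(t)$ is a bounded multiple of $\tilde P^n$ for some $\tilde P\in\mathcal P$, provided $c'$ is small. Also

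$$
F'(0)=\eta\,\delta_z\otimes P^{n-1},\qquad\|F^{(j)}(t)\|\le e\eta^j .
$$

Fix $K$ and choose $a_0,\dots,a_K$ so that $\sum_ja_jQ(j/K)=Q'(0)$ for every polynomial $Q$ of degree at most $K$. Taylor's theorem gives

$$
\Big\|\sum_ja_jF(j/K)-\eta\,\delta_z\otimes P^{n-1}\Big\|\le C_K\eta^{K+1}.
$$

This is $O(n^{-A})$ for large $K$, because $p>r$. Integrate over each of the two mixing measures and subtract. By (6.3), $\eta H^{k+1}n^{-k-1}\asymp n^{-\beta}$ is hidden.

*Step 4: the smoothness term.* Put $\rho=n^{-1/2}$. The map $\psi\mapsto\rho^s\psi(\cdot/\rho)$ does not increase $\|\psi\|_s$.

If $p=2$, use construction (b), where $|\theta_P|\le\rho$, with $\psi=\rho^sg(\cdot/\rho)$. The separation in (6.2) is of order $\rho^{s-k-1}n^{-(k+1)/2}=n^{-s/2}$.

If $k=1$, compare the law $\mathcal N(0,c^2)$ with the random law $\delta_\theta$, where $\theta\sim\mathcal N(0,c^2/n)$. The sample mean has the same distribution in both cases. Restricting to $|\theta|\le1$ has an exponentially small effect. The choice $\psi(u)=\rho^se^{-(u/\rho)^2}$ shows that $n^{-s/2}$ is hidden.

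In the remaining cases, draw $\theta\sim\mathcal N(0,1/n)$ and give the law $\mathcal N(\theta,c^2)$ the signed weight $\cos(\xi\theta)$, where $\xi=C_A\sqrt{n\log n}$. The posterior of $\theta$ is Gaussian with variance of order $1/n$. The signed mixture of sample laws thus has norm at most $e^{-c\xi^2/n}\le n^{-A}$. Restrict again to $|\theta|\le1$, and take

$$
\psi(u)=\xi^{-s}\cos(\xi u)\chi(u),
$$

where $\chi\in C_c^\infty$ equals $1$ on $[-1,1]$. Then $\|\psi\|_s\lesssim1$ and $\int\psi(\theta_P)\,d\pi\ge\xi^{-s}/3$. Hence $(n\log n)^{-s/2}$ is hidden. ∎

## 7. Conclusion

The exponent (1.3) describes exactly how sample moments and population moments combine to limit bias reduction. Under finite variance, means and variances cannot improve on the plug-in rate. Each further sample moment lowers the bias floor, and the first improvement requires only a change of center in a quadratic expansion.

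The general estimator (3.4) uses known bounds on the means and the noise. For $k\ge3$ it also involves a nonconvex minimization, for which we claim no efficient algorithm. The estimator (3.2) has neither limitation. Our results do not cover summaries that include mixed moments of different coordinates.

## 8. Proofs of Key Lemmas

### 8.1. Proof of Lemma 5

We adapt the classical method of counting sign changes between distributions with equal moments (Karlin and Studden, 1966). Only the large entries are treated in this way, and the remaining entries become an error term.

*Step 1: parameters and weights.* If $q=2$, put $m=\lceil(k+1)/2\rceil$ and $\kappa=1$. If $q>2$, put $m=\lfloor(k+1)/q\rfloor+1$ and choose $\kappa<1$ close to $1$. In both cases,

$$
m\ge2,\qquad\kappa q\ge2,\qquad(m-1)q\le k+1\le\kappa qm .
$$

Let $\mu_0$ be the largest even integer not exceeding $k+1-m$. We claim that

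$$
\mu_0+1\ge q.\tag{8.1}
$$

- If $m=2$, then $\mu_0+1=r\ge q$.
- If $m=3$, then $k\ge4$ and $q\le(k+1)/2$. Here $\mu_0+1=3$ for $k=4$, and $\mu_0+1\ge k-2\ge(k+1)/2$ for $k\ge5$.
- If $m\ge4$, then $\mu_0+1\ge(m-1)q-m\ge q$.

For $y\in\mathbb R^n$ and $\ell\ge1$, define

$$
V_\ell(y)=\sum_j(1\wedge|y_j|/\ell)^q,\qquad B_\ell(y)=\prod_j(1\vee|y_j|/\ell).
$$

Since $1+at\ge a^t$ for $a>0$ and $0\le t\le1$, a comparison of factors gives

$$
w(y)\ge B_\ell(y)^q(C_0\ell^q)^{V_\ell(y)}.
$$

Consequently,

$$
w(y)^\kappa\ge\ell^{k+1}B_\ell(y)^2\,C_0^{\kappa V_\ell(y)}\qquad\text{if }\ell=1\text{ or }V_\ell(y)\ge m.\tag{8.2}
$$

Next, $|\Pi_\tau(y)|\le B_{1/\tau}(y)\exp\sum_j(1\wedge\tau^2y_j^2)$. If $q=2$, the sum equals $V_{1/\tau}(y)$. If $q>2$, it is at most $\omega+V_1(y)$, and $e^{V_1(y)}\le w(y)^{1-\kappa}$ once $C_0^{1-\kappa}\ge e$. In both cases,

$$
|\Pi_\tau(y)|\le e^{\omega+V_{1/\tau}(y)}B_{1/\tau}(y)\,w(y)^{1-\kappa}.\tag{8.3}
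$$

*Step 2: a polynomial matching the signs of the outliers.* Let $L\ge1$ be the smallest number such that each of $v,v'$ has at most $m-1$ entries of absolute value greater than $L$. Call these entries outliers. Put

$$
V=V_L(v)\vee V_L(v'),\qquad w_*=w(v)\vee w(v').
$$

By minimality, $L=1$ or $V\ge m$. Define

$$
D(u)=\#\{j:v_j>u\}-\#\{j:v'_j>u\}.
$$

For locally Lipschitz $\varphi$, we have $\sum_j\varphi(v_j)-\sum_j\varphi(v_j')=\int\varphi'D$. In particular, $D$ is orthogonal to all polynomials of degree at most $k-1$.

Pad the two lists of outliers with zeros to length $m-1$, and sort them increasingly as $(a_j)$ and $(a_j')$. For $|u|>L$, the function $D$ agrees with

$$
D_0(u)=\sum_{j=1}^{m-1}\big(\mathbf 1\{a_j>u\}-\mathbf 1\{a_j'>u\}\big).
$$

Each summand is a signed indicator of the interval between $a_j$ and $a_j'$. Both endpoints of these intervals are nondecreasing in $j$, and intervals of opposite sign have disjoint interiors.

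Whenever two consecutive nonempty intervals have opposite signs, select the right endpoint of the first. This gives at most $m-2$ points $z_1,z_2,\dots$, and $D_0(u)\prod_j(u-z_j)$ has constant sign.

Of the two endpoints of the convex hull of the support of $D_0$, let $z_0$ be one with the larger absolute value and let $z_*$ be the other. If $D_0=0$, set both to zero. The factor $u-z_*$ has constant sign on the support of $D_0$. Add $z_*$ to the selected points if necessary, so that their number $J$ makes $\mu=k-1-J$ even. Then $\mu\ge\mu_0$. Define

$$
Q(u)=u^\mu\prod_{j=1}^J(u-z_j),\qquad Z_j=1\vee|z_j|/L\quad(0\le j\le J).
$$

This construction has three properties:

- $Q$ has degree $k-1$, and $QD$ has constant sign on $\{|u|>L\}$.
- $D$ is supported in $[-LZ_0,LZ_0]$.
- The nonzero points among $z_0,\dots,z_J$ occupy distinct positions in the pooled list $(v,v')$.

Since $\int QD=0$, the first property gives $\int|QD|\le2\int_{-L}^L|QD|$. On $[-L,L]$,

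$$
|Q(u)|\le|u|^\mu(2L)^J\prod_{j=1}^JZ_j.
$$

Also, $|D(u)|$ is at most the number of pooled entries of absolute value at least $|u|$. By (8.1), this gives $\int_{-L}^L|u|^\mu|D(u)|\,du\le4L^{\mu+1}V$. Therefore

$$
\int|QD|\le CL^kV\prod_{j=1}^JZ_j.\tag{8.4}
$$

*Step 3: the two sets of outliers have comparable products.* We have

$$
\log B_L(v)-\log B_L(v')=\int_{|u|>L}\frac{D(u)}u\,du .
$$

The set on which $|z_j|/2\le|u|\le2|z_j|$ for some $j\ge1$ contributes at most $C$, because $|D(u)|\le m$ for $|u|>L$. Elsewhere in $\{|u|>L\}$, we have $|u-z_j|\ge LZ_j/2$, and hence $|uQ(u)|\ge cL^k\prod_{j\ge1}Z_j$. By (8.4), the whole integral has absolute value at most $C(1+V)$.

The constants in this bound do not depend on $C_0$. Let $y\in\{v,v'\}$ attain $V$. For sufficiently large $C_0$, (8.2) gives

$$
L^{k+1}B_L(v)B_L(v')e^{2V}\le CL^{k+1}B_L(y)^2e^{CV}\le Cw_*^\kappa.\tag{8.5}
$$

*Step 4: the case $\tau L\le1$.* Put $z=\mathrm i/\tau$. The function $\{uQ(u)-zQ(z)\}/(u-z)$ is a polynomial of degree $k-1$ in $u$. Hence

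$$
\Lambda:=\sum_j\log(1+\mathrm i\tau v_j)-\sum_j\log(1+\mathrm i\tau v'_j)
=\int\frac{D(u)}{u-z}\,du=\frac1{zQ(z)}\int\frac{uQ(u)D(u)}{u-z}\,du .
$$

On the support of $D$,

$$
\Big|\frac u{u-z}\Big|\le\frac{\tau LZ_0}{1\vee\tau LZ_0}.
$$

Moreover, $|zQ(z)|\ge\tau^{-k}\prod_{j=1}^J(1\vee\tau LZ_j)$. Together with (8.4), these bounds yield

$$
|\Lambda|\le C(\tau L)^{k+1}V\prod_{j=0}^J\frac{Z_j}{1\vee\tau LZ_j}
\le C(\tau L)^{k+1}V\,\frac{B_L(v)B_L(v')}{B_{1/\tau}(v)B_{1/\tau}(v')}.
$$

The last step extends the product to all pooled entries $u$, each of which contributes a factor $(1\vee|u|/L)/(1\vee\tau|u|)\ge1$.

Now apply the first inequality in (4.4), then (8.3) with $V_{1/\tau}\le V_L$, and finally (8.5):

$$
|\Pi_\tau(v)-\Pi_\tau(v')|\le Ce^\omega(\tau L)^{k+1}B_L(v)B_L(v')e^{2V}w_*^{1-\kappa}\le Ce^\omega\tau^{k+1}w_* .
$$

*Step 5: the case $\tau L>1$.* We bound the two products separately. Let $y\in\{v,v'\}$.

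If $V_{1/\tau}(y)\ge m$, then (8.3) and (8.2) with $\ell=1/\tau$ give $|\Pi_\tau(y)|\le e^\omega\tau^{k+1}w(y)$.

Otherwise, fewer than $m\le k+1$ entries of $y$ exceed $1/\tau$ in absolute value. Thus $B_{1/\tau}(y)\le(\tau L)^{k+1}B_L(y)$. By (8.3) and (8.5),

$$
|\Pi_\tau(y)|\le e^{\omega+m}(\tau L)^{k+1}B_L(y)\,w_*^{1-\kappa}\le Ce^\omega\tau^{k+1}w_* .
$$

The triangle inequality completes the proof. ∎

### 8.2. Proof of Lemma 6

Let $Z=\mathbb E(1+C_0|y_1|^q)$, so that $1\le Z^n\le e^{C\omega}$. Under the measure $\tilde{\mathbb P}$ with density $w(y)/Z^n$, the $y_j$ remain independent. Since $p\ge q$,

$$
\tilde{\mathbb P}\big(\max_j|y_j|>1\big)\le(1+C_0)\,n\mathbb E|y_1|^p .
$$

Put $Y=\sum_j|y_j|^q\mathbf 1\{|y_j|\le1\}$. Under $\tilde{\mathbb P}$, its mean is at most $(1+C_0)2^p\omega\le C_1\omega-1$. Since $p\le2q$, its variance is at most $(1+C_0)n\mathbb E|y_1|^p$. Chebyshev's inequality now gives

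$$
\tilde{\mathbb P}(y\text{ is not tame})\le2(1+C_0)\,n\mathbb E|y_1|^p .
$$

Multiplying by $Z^n$ proves the lemma. ∎

### 8.3. Proof of Lemma 11

Write $\nu=\nu^+-\nu^-$ for the decomposition into positive and negative parts, and put $h=\sum_j\nu_j^+=\sum_j\nu_j^-\le n/(2J)$. Place $n+h$ independent uniform points on the union of $J$ disjoint unit intervals. By Hoeffding's inequality, every interval contains at least $h$ points, except with probability at most $Je^{-c_Jn}$.

To define $N$, delete the $\nu_j^+$ leftmost points of each interval $j$ and count the remaining points. Given the labels and positions of the deleted points, the other $n$ points are i.i.d. uniform on the portions of the intervals to the right of the deleted points. Their counts are therefore conditionally multinomial. If the deletion is impossible, let $N$ be an independent multinomial vector. Thus $N$ is a mixture of multinomials.

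Define $N'$ from the same points, using $\nu^-$ in place of $\nu^+$. Whenever both deletions are possible, $N'=N+\nu$. ∎
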